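# Cox Ridge Regression in Nearly Linear Time for Large-Scale Sparse Survival Data with Moderate Fitted Hazards

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the total cost of fitting a weighted ridge or elastic-net Cox regression, the computation that broken adaptive ridge regression repeats. Suppose that each of $n$ rows has at most $k$ nonzero values among $p$ covariates. We compute the estimator to any certified accuracy in an expected $(nk+p)(1+\rho\sqrt u)K^{5/2}$ arithmetic operations, up to logarithmic factors. Here $\rho$ is the largest row norm in units of the ridge penalty, $u$ is the largest fitted cumulative hazard, and $K\ge1$ bounds the absolute fitted linear predictors. The cost is nearly linear in $nk+p$ whenever these three quantities are polylogarithmic, however collinear the covariates are. Ties, strata, delayed entry, piecewise constant time-dependent covariates and Fine–Gray weights are allowed. In contrast, standard gradient methods and cyclic coordinate descent can need order $n^{1/3}$ passes when all three quantities are at most one.

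## 1. Introduction

Health care databases produce survival data with very many subjects, very many mostly zero covariates, and few events. Kawaguchi, Suchard, Liu and Li (2017) call such data sparse high-dimensional massive sample size (sHDMSS) data. Their main example has 210,555 patients, 125,952 binary covariates and an event rate of 2%. They propose Cox broken adaptive ridge (CoxBAR) regression, which selects variables through a sequence of weighted Cox ridge regressions. Its scalability rests on a basic question: can a Cox ridge regression be fitted in little more than the time needed to read the data?

There are three obstacles. First, the cyclic coordinate descent of Mittal et al. (2014), on which CoxBAR is built, recomputes cumulative sums over risk sets at every update. A sweep can therefore cost order $np$ even when the design is very sparse. Later work extended these scans to competing risks and ran them in parallel (Kawaguchi et al., 2021; Yang et al., 2024), while Simon et al. (2011) avoid them through an approximate Hessian.

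Second, cheap sweeps do not suffice, because collinear covariates can make the number of sweeps large. Accelerated gradient descent (Nesterov, 2004) has a guarantee for every design, but that guarantee grows as the square root of the number of events.

Third, the usual remedy is not directly available. For logistic ridge regression, methods that visit one row at a time need a number of passes that grows only logarithmically with the sample size when the row norms and the penalty are fixed (Shalev-Shwartz and Zhang, 2016). These methods need a loss that is a sum over rows, and the partial likelihood is not one. Achab et al. (2015) estimate the risk-set averages by Monte Carlo, under conditions on the resulting errors. Tarkhan and Simon (2020) change the objective. Iashchinskaia and Gladin (2026) group neighbouring risk sets and assume bounded linear predictors on the whole feasible set.

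This paper obtains a guarantee of the logistic type for the exact partial likelihood, with polynomial dependence on the largest fitted linear predictor and the largest fitted cumulative hazard. Both are evaluated only at the solution, and neither has to be known. Hazard ratios thus enter the first of these factors only through their logarithms. We assume a positive ridge penalty, but no sampling model and no eigenvalue condition. We also remove the cumulative sums from coordinate descent itself, provided that its linear predictors stay moderate along the way.

Several ingredients are known. Stability of the Hessian is used as in Bach (2010), and Newton steps within a box are due to Cohen et al. (2017). We sparsify the Hessian by the sampling principle of Spielman and Srivastava (2011); graphs with product weights were sparsified by Kyng et al. (2016). Our inner solver follows Shalev-Shwartz and Zhang (2016), Frostig et al. (2015) and Lin et al. (2015).

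The difficulty in combining them is the trust region. A Euclidean ball, as in Carmon et al. (2020), makes the number of steps depend on the norm of the whole coefficient vector. A box on the linear predictors imposes $n$ hard constraints, which the fast row-wise solvers cannot handle. We instead restrict an auxiliary copy of the predictors and tie it to the true predictors by an exact penalty (Han and Mangasarian, 1979). The main new step shows that this copy can be eliminated row by row, leaving a smooth sum, while every step still removes a fixed fraction of the optimality gap.

Section 2 states the results and describes the algorithm. Section 3 discusses their limits. Proofs are collected in the Supplementary Material.

## 2. Methodology

### 2.1 Weighted Cox ridge regression and its computational cost

#### 2.1.1 The estimator

The data consist of $n$ rows with covariates $x_i\in\mathbb R^p$ and event indicators $\delta_i$. Let $X$ be the design matrix, and number the events $e=1,\dots,d$, where $d=\sum_i\delta_i\ge1$. Row $i$ has weight $a_{ei}\ge0$ in the risk set of event $e$. In the ordinary Cox model this weight is the at-risk indicator. Every event has a positive weight for some row, and rows that are never at risk are discarded. The log-partial likelihood is
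$$
l_n(\beta)=\sum_i\delta_ix_i^T\beta-L(X\beta),\qquad L(z)=\sum_{e=1}^d\ln\sum_{i=1}^na_{ei}\exp(z_i).
$$
We wish to compute
$$
\hat\beta=\arg\min_\beta\Big\{-2l_n(\beta)+\sum_j\xi_j\beta_j^2+2\sum_j\gamma_j|\beta_j|\Big\}.\tag{1}
$$
The initial step of CoxBAR has $\xi_j=\xi_n$ and $\gamma_j=0$. Each later step has $\xi_j=\lambda_n/\tilde\beta_j^2$, where $\tilde\beta$ is the preceding iterate and columns with $\tilde\beta_j=0$ are dropped.

We use three conditions.

**(C1)** Each $x_i$ is stored as a list of at most $k$ nonzero entries, where $1\le k\le p$.

**(C2)** The weights are supplied as $a_{ei}=\sum_\nu\phi_\nu(e)\psi_\nu(i)$, where the vectors $\phi_\nu$ and $\psi_\nu$ are nonnegative and nonzero, with $Z$ nonzero entries in total.

**(C3)** $\xi_j>0$ and $\gamma_j\ge0$ for all $j$.

Necessarily $Z\ge n$. Condition (C2) holds with $Z=O(n\ln n)$ in the usual survival models. Sort the events by stratum and then by time. A row in (start, stop] format is then at risk on an interval of events, which is a disjoint union of $O(\ln n)$ dyadic intervals. For each dyadic interval $\nu$ that is used, let $\phi_\nu$ indicate its events and let $\psi_\nu$ indicate the rows that use it.

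This construction covers strata, delayed entry and Breslow's treatment of ties. It covers piecewise constant time-dependent covariates with one row per piece. Efron's treatment of ties adds one product term for each tied group. The weights $\hat G(t_e)/\hat G(T_i)$ of Fine and Gray (1999) have product form on an interval, so they need only a second dyadic family.

#### 2.1.2 Running time

Define
$$
\pi_e(i;z)=\frac{a_{ei}\exp(z_i)}{\sum_ja_{ej}\exp(z_j)},\qquad \mu_i(z)=\frac{\partial L(z)}{\partial z_i}=\sum_e\pi_e(i;z),
$$
so that $\sum_i\mu_i(z)=d$. Put $\hat\eta=X\hat\beta$ and $\hat\mu=\mu(\hat\eta)$. In the ordinary model, $\hat\mu_i$ is the fitted cumulative hazard, or Cox–Snell residual, of row $i$. Let
$$
\rho^2=\max_i\sum_j\frac{x_{ij}^2}{\xi_j},\qquad u=\max_i\hat\mu_i,\qquad K=\max(1,\|\hat\eta\|_\infty),\qquad B=\max\Big(1,k\max_{i,j}|x_{ij}\hat\beta_j|\Big).
$$
Arithmetic operations, comparisons, evaluations of $\exp$ and $\ln$, and uniform random draws each count as one operation.

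**Theorem 2.1 (Running time).** *Assume (C1)–(C3). Let $0<\varepsilon<1$ and $\tau=\ln\{(Z+p)(2+\rho)/\varepsilon\}$. There is a randomized algorithm, which is not given $K$, $u$ or $B$, whose output $\beta$ always satisfies $\sum_j\xi_j(\beta_j-\hat\beta_j)^2\le\varepsilon^2$. Its expected number of operations is at most an absolute constant times each of*

*(a) $\ (Zk+p)\,(1+\rho\sqrt u)\,K^{5/2}\,\tau^6$;*

*(b) $\ (Zk+p)\,(1+\rho\sqrt{d/n})\,B\,\tau^6$.*

Part (a) is the main result. Up to logarithms, accelerated row-wise methods fit logistic ridge regression in $1+\rho$ passes. The general bound for accelerated gradient descent on (1) is $1+\rho\sqrt d$ passes. Part (a) replaces the sum $d$ of the fitted cumulative hazards by their maximum $u$, at the price of $K^{5/2}$.

**Remark 2.1 (Size of $u$).** For ordinary right-censored data with risk sets $R_e$,
$$
u\le\exp(2K)\sum_e|R_e|^{-1}\le\exp(2K)(1+\ln n).
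$$
The sum is the final Nelson–Aalen estimate, which is small when events are rare and risk sets stay large. This bound can be very conservative. Under a Cox model the true cumulative hazards at the observed times are censored standard exponential variables, so their maximum is $O_p(\ln n)$ whatever the hazard ratios are. We do not claim the same for every fitted model.

**Remark 2.2 (CoxBAR).** Take binary covariates, $n\ge3$, and the tuning $\xi_n=1$, $\lambda_n=\ln n$ of Kawaguchi et al. (2017). Suppose that $b\ge1$ bounds the absolute coefficients entering and leaving a step. Then $\rho\le b\sqrt k$ and $B\le kb$. By part (b), that step costs
$$
(nk+p)\,kb\,\{1+b\sqrt{kd/n}\}
$$
operations up to logarithms, with no condition on $u$. Sparsity and rarity of events enter the last factor through the product of $k$ and the event rate.

#### 2.1.3 Comparison with gradient and coordinate methods

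Call a method *gradient-supported* if it starts at zero and every point that it queries or returns is supported on the union of the supports of the gradients evaluated so far. Gradient descent, its accelerated versions, nonlinear conjugate gradients and L-BFGS have this property, with any diagonal scaling. The next result adapts the chain construction of Nesterov (2004).

**Theorem 2.2.** *For every $p\ge2$ there is a stratified data set with $n=24p^2(2p+1)$ rows and binary covariates such that, with $\xi_j=1$ and $\gamma_j=0$, we have $k=\rho=K=B=1$ and $u\le1$. To reach $\|\beta-\hat\beta\|_2\le0.4$, every gradient-supported method needs at least $p\ge(n/72)^{1/3}$ gradient evaluations. Cyclic coordinate descent from zero, in the order $p,\dots,1$, needs at least $p$ sweeps.*

On these data the algorithm of Theorem 2.1 costs polylogarithmically many passes.

### 2.2 The algorithm

Rescale the columns so that every $\xi_j=1$. This leaves $\rho$, $u$, $K$ and $B$ unchanged and gives $\|x_i\|_2\le\rho$. Half the objective in (1) is then
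$$
F(\beta)=L(X\beta)+g(\beta),\qquad g(\beta)=\tfrac12\|\beta\|_2^2+\sum_j\gamma_j|\beta_j|-\sum_i\delta_ix_i^T\beta.\tag{2}
$$
In this subsection $K$ and $u$ may be any upper bounds for the quantities defined above.

The algorithm maintains $\beta$ and an auxiliary vector $z\in[-2K,2K]^n$, both initially zero. It measures progress by
$$
\Psi(\beta,z)=L(z)+2u\|X\beta-z\|_1+g(\beta),\qquad \Gamma(\beta,z)=\Psi(\beta,z)-F(\hat\beta).
$$
Set $t=1/(3072K^2)$ and $r=4tK=1/(768K)$. Let $h(y)=y^2$ for $|y|\le2r$, and $h(y)=4r|y|-4r^2$ otherwise. One iteration has three steps.

**Step 1.** Compute $\mu=\mu(z)$ and $s=X\beta-z$. Draw a sparse graph on the rows, with edge weights $w_{ij}\ge0$, whose Laplacian $\tilde H$ satisfies
$$
H\preceq\tilde H\preceq3H,\qquad H=\nabla^2L(z).\tag{3}
$$
Here $v^T\tilde Hv=\sum_{\{i,j\}}w_{ij}(v_i-v_j)^2$. Lemma A.3 constructs such a graph with high probability, without forming $H$.

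**Step 2.** Call row $i$ *light* if $\mu_i\le4u$ and *heavy* otherwise. Let $o_i=1$ for light rows and $o_i=0$ for heavy rows. With $c_i=(\mu_i+3u)/(tK)$, define
$$
W_i(y)=\frac{c_i}2\big(|y-(1-t)z_i|-tK\big)_+^2,
$$
$$
f_i(\eta)=\min_y\big\{\mu_i(y-z_i)+W_i(y)+2u|\eta-y|+12r\,o_i\mu_i|\eta-y-s_i|\big\}.\tag{4}
$$

**Step 3.** Approximately minimize
$$
Q(\beta')=L(z)+12r^2\sum_{i\text{ heavy}}\mu_i+\sum_if_i(x_i^T\beta')+\sum_{\{i,j\}}w_{ij}\,h\{(o_ix_i-o_jx_j)^T(\beta'-\beta)\}+g(\beta').\tag{5}
$$
Move to $(\beta',z')$, where $z_i'$ attains the minimum in (4) at $\eta=x_i^T\beta'$.

The expression minimized in (4) is piecewise quadratic with at most four breakpoints, so $z_i'$ is found in constant time. The function $f_i$ is the infimal convolution of a convex function with one whose derivative is $c_i$-Lipschitz. Hence $f_i$ is convex, and its derivative, which equals $\mu_i+W_i'(z_i')$, is $c_i$-Lipschitz. Apart from $g$, every term of (5) is smooth and involves at most two rows.

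**Theorem 2.3 (Progress of one iteration).** *Let $g$ be any closed convex function for which $F=L(X\,\cdot)+g$ has a minimizer $\hat\beta$. Suppose that $K\ge\max(1,\|\hat\eta\|_\infty)$, $u\ge\max_i\hat\mu_i$, $g(\beta)<\infty$, $\|z\|_\infty\le2K$, and that (3) holds. Then*

*(a) for every $\beta'$, $\ \|z'\|_\infty\le2K$ and $F(\hat\beta)\le\Psi(\beta',z')\le Q(\beta')$;*

*(b) $\inf Q-F(\hat\beta)\le(1-t/2)\,\Gamma(\beta,z)$;*

*(c) $Q(\beta)\le\Psi(\beta,z)+nu$.*

The contraction factor depends only on $K$. The ridge penalty is needed to solve (5) quickly and to convert a small gap into accuracy of the coefficients.

### 2.3 Coordinate descent without cumulative sums

The first obstacle in the Introduction can also be removed directly. Let $n_j\ge1$ be the number of nonzero entries in column $j$.

**Theorem 2.4.** *Suppose that $n\ge2$, that the weights of each row are the indicator of an interval of events, and that a known $K'$ bounds $\|X\beta\|_\infty$ at every point visited, starting from $\beta=0$. For $0<\varepsilon<1$ put $J=\{K'+\ln(n/\varepsilon)\}\ln(n/\varepsilon)$. After $O(nJ)$ preprocessing operations, each of the following takes $O(n_jJ\ln n)$ operations:*

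*(a) changing $\beta_j$;*

*(b) evaluating $\partial l_n/\partial\beta_j$ and $\partial^2l_n/\partial\beta_j^2$, with errors at most $\varepsilon\max_i|x_{ij}|$ and $\varepsilon\max_ix_{ij}^2$, respectively.*

A sweep with derivatives of this accuracy therefore costs $O(J\ln n)$ operations per nonzero entry of $X$.

## 3. Discussion

When the fitted linear predictors and cumulative hazards are polylogarithmic, the coupling of subjects through risk sets costs only logarithmic factors over the standard bound for logistic ridge regression. This holds for every design and for the common extensions of the Cox model.

The results are complexity bounds in exact arithmetic. We have not optimized the constants or implemented the algorithm, and we make no claim about its speed on a particular database. Theorem 2.1 uses the largest number of nonzero entries in a row rather than the average, and it requires a positive ridge penalty. It bounds the cost of each CoxBAR step, but not the number of steps. We do not know whether $u$ in part (a) can be replaced by the event rate $d/n$ without paying the factor $B$ of part (b).

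## References

Achab, M., Guilloux, A., Gaïffas, S. and Bacry, E. (2015). SGD with variance reduction beyond empirical risk minimization. arXiv:1510.04822.

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Statist.* 4.

Beylkin, G. and Monzón, L. (2005). On approximation of functions by exponential sums. *Appl. Comput. Harmon. Anal.* 19.

Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y. T., Sidford, A. and Tian, K. (2020). Acceleration with a ball optimization oracle. *NeurIPS*.

Cohen, M. B., Mądry, A., Tsipras, D. and Vladu, A. (2017). Matrix scaling and balancing via box constrained Newton's method and interior point methods. *FOCS*.

Fine, J. P. and Gray, R. J. (1999). A proportional hazards model for the subdistribution of a competing risk. *J. Amer. Statist. Assoc.* 94.

Frostig, R., Ge, R., Kakade, S. and Sidford, A. (2015). Un-regularizing: approximate proximal point and faster stochastic algorithms for empirical risk minimization. *ICML*.

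Han, S.-P. and Mangasarian, O. L. (1979). Exact penalty functions in nonlinear programming. *Math. Program.* 17.

Iashchinskaia, E. and Gladin, E. (2026). Scalable Cox regression via grouped risk sets and sharper LogSumExp rates. arXiv:2609.40120.

Kawaguchi, E. S., Shen, J. I., Suchard, M. A. and Li, G. (2021). Scalable algorithms for large competing risks data. *J. Comput. Graph. Statist.* 30.

Kawaguchi, E. S., Suchard, M. A., Liu, Z. and Li, G. (2017). Scalable sparse Cox's regression for large-scale survival data via broken adaptive ridge. arXiv:1712.00561.

Kyng, R., Lee, Y. T., Peng, R., Sachdeva, S. and Spielman, D. A. (2016). Sparsified Cholesky and multigrid solvers for connection Laplacians. *STOC*.

Lin, H., Mairal, J. and Harchaoui, Z. (2015). A universal catalyst for first-order optimization. *NeurIPS*.

Mittal, S., Madigan, D., Burd, R. S. and Suchard, M. A. (2014). High-dimensional, massive sample-size Cox proportional hazards regression for survival analysis. *Biostatistics* 15.

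Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

Shalev-Shwartz, S. and Zhang, T. (2016). Accelerated proximal stochastic dual coordinate ascent for regularized loss minimization. *Math. Program.* 155.

Simon, N., Friedman, J., Hastie, T. and Tibshirani, R. (2011). Regularization paths for Cox's proportional hazards model via coordinate descent. *J. Statist. Softw.* 39.

Spielman, D. A. and Srivastava, N. (2011). Graph sparsification by effective resistances. *SIAM J. Comput.* 40.

Tarkhan, A. and Simon, N. (2020). BigSurvSGD: big survival data analysis via stochastic gradient descent. arXiv:2003.00116.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Yang, J., Schuemie, M. J., Ji, X. and Suchard, M. A. (2024). Massive parallelization of massive sample-size survival analysis. *J. Comput. Graph. Statist.* 33.

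## A. Supplementary Material

### A.1 Proofs of Theorems 2.1 and 2.3

We begin with four lemmas. Unmarked norms are Euclidean, and a function is *$c$-smooth* if its gradient is $c$-Lipschitz. Differentiation gives
$$
v^T\nabla^2L(z)v=\sum_e\min_c\sum_i\pi_e(i;z)(v_i-c)^2=\frac12\sum_e\sum_{i,j}\pi_e(i;z)\pi_e(j;z)(v_i-v_j)^2.\tag{A.1}
$$
In particular, $H_{ii}\le\mu_i$, and $\beta\mapsto L(X\beta)$ is $d\rho^2$-smooth.

**Lemma A.1 (Quadratic bounds).** *Assume (3) and write $\mu=\mu(z)$.*

*(a) If $\|v\|_\infty\le1/3$, then $L(z+v)\le L(z)+\mu^Tv+v^T\tilde Hv$.*

*(b) If $K\ge1$, $\|\Delta\|_\infty\le3K$ and $0<t\le1/(24K)$, then*
$$
L(z)+t\mu^T\Delta+t^2\Delta^T\tilde H\Delta\le(1-t)L(z)+tL(z+\Delta).
$$

**Proof.** Replacing $z$ by $z+v$ multiplies each $\pi_e(i;z)$ by a factor between $\exp(-2\|v\|_\infty)$ and $\exp(2\|v\|_\infty)$. By (A.1), the same factors compare $\nabla^2L(z+v)$ with $H$. Part (a) follows from Taylor's formula and $\exp(2/3)<2$. For part (b), Taylor's formula gives
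$$
L(z+\Delta)-L(z)-\mu^T\Delta\ge\Delta^TH\Delta\int_0^1(1-y)\exp(-6Ky)\,dy\ge\frac{6K-1}{36K^2}\Delta^TH\Delta\ge\frac{\Delta^T\tilde H\Delta}{24K}.
$$
Multiply by $t$ and rearrange. $\square$

**Lemma A.2 (Exactness of the penalty).** *Let $g$, $\hat\beta$ and $u$ be as in Theorem 2.3. For every $(\beta,z)$,*
$$
\Gamma(\beta,z)\ge u\|X\beta-z\|_1+\frac14\sum_{i:\,\mu_i(z)>4u}\mu_i(z).
$$
*For the function $g$ in (2), we also have $\Gamma(\beta,z)\ge\frac12\|\beta-\hat\beta\|^2$.*

**Proof.** Optimality gives $-X^T\hat\mu\in\partial g(\hat\beta)$, so $g(\beta)\ge g(\hat\beta)-\hat\mu^T(X\beta-\hat\eta)$. Put $D=L(z)-L(\hat\eta)-\hat\mu^T(z-\hat\eta)$. Then
$$
\Gamma(\beta,z)\ge D+\hat\mu^T(z-X\beta)+2u\|X\beta-z\|_1\ge D+u\|X\beta-z\|_1.
$$
For (2), strong convexity adds $\frac12\|\beta-\hat\beta\|^2$ to these lower bounds.

Now $D$ is the sum over $e$ of the Kullback–Leibler divergences $\mathrm{KL}\{\pi_e(\cdot;\hat\eta)\,\|\,\pi_e(\cdot;z)\}$. Each is at least the squared Hellinger distance. The triangle inequality in $\mathbb R^d$ therefore gives
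$$
D\ge\sum_{i,e}\big\{\pi_e(i;z)^{1/2}-\pi_e(i;\hat\eta)^{1/2}\big\}^2\ge\sum_i\big\{\mu_i(z)^{1/2}-\hat\mu_i^{1/2}\big\}^2.
$$
If $\mu_i(z)>4u\ge4\hat\mu_i$, the $i$th term is at least $\mu_i(z)/4$. $\square$

**Lemma A.3 (A sparse graph for the Hessian).** *Assume (C2). For any $z$ and $0<\alpha<1$, let $M=\lceil48Z\ln(2n/\alpha)\rceil$. In $O(M\ln Z)$ operations one can compute $\mu(z)$ and a random graph with at most $M$ edges that satisfies (3) with probability at least $1-\alpha$.*

**Proof.** In $O(Z)$ operations compute
$$
V_\nu=\sum_i\psi_\nu(i)\exp(z_i),\qquad S_e=\sum_\nu\phi_\nu(e)V_\nu,\qquad \Lambda_\nu=\sum_e\frac{\phi_\nu(e)}{S_e},
$$
and $\mu_i=\exp(z_i)\sum_\nu\psi_\nu(i)\Lambda_\nu$. Define the probability vectors
$$
P_\nu(e)=\frac{\phi_\nu(e)}{S_e\Lambda_\nu},\qquad q_\nu(i)=\frac{\psi_\nu(i)\exp(z_i)}{V_\nu}.
$$
For triples with $P_\nu(e)q_\nu(i)>0$, put
$$
m(\nu,e,i)=\Lambda_\nu V_\nu P_\nu(e)q_\nu(i),\qquad R(\nu,e,i)=\frac{P_\nu(e)^{-1}+q_\nu(i)^{-1}}{\Lambda_\nu V_\nu}.
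$$
Then $\sum_\nu m(\nu,e,i)=\pi_e(i;z)$ and $mR=P_\nu(e)+q_\nu(i)$.

Fix $v$ and let $\bar v_e=\sum_i\pi_e(i;z)v_i$. By (A.1),
$$
v^THv=\sum_{\nu,e,i}m(\nu,e,i)(v_i-\bar v_e)^2=\sum_\nu\Lambda_\nu V_\nu\big\{\mathrm{Var}_{q_\nu}(v)+(E_{q_\nu}v-E_{P_\nu}\bar v)^2+\mathrm{Var}_{P_\nu}(\bar v)\big\}.
$$
Write
$$
v_i-\bar v_e=(v_i-E_{q_\nu}v)+(E_{q_\nu}v-E_{P_\nu}\bar v)+(E_{P_\nu}\bar v-\bar v_e).
$$
The squares of the first and last terms are at most $\mathrm{Var}_{q_\nu}(v)/q_\nu(i)$ and $\mathrm{Var}_{P_\nu}(\bar v)/P_\nu(e)$. The Cauchy–Schwarz inequality gives
$$
(v_i-\bar v_e)^2\le\frac{q_\nu(i)^{-1}+1+P_\nu(e)^{-1}}{\Lambda_\nu V_\nu}\,v^THv\le2R(\nu,e,i)\,v^THv.\tag{A.2}
$$

Draw an edge as follows. Choose one of the $Z$ nonzero entries in (C2) uniformly. If it is $\psi_\nu(i)$, draw $e$ from $P_\nu$. If it is $\phi_\nu(e)$, draw $i$ from $q_\nu$. The triple $(\nu,e,i)$ then has probability $mR/Z$. Next draw $\nu'$ with probability $\phi_{\nu'}(e)V_{\nu'}/S_e$, and draw $j$ from $q_{\nu'}$. The pair $(\nu',j)$ has conditional probability $m'=m(\nu',e,j)$. With precomputed partial sums, these draws cost $O(\ln Z)$ operations.

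Give $\{i,j\}$ the weight $Z/(R+R')$, where $R'=R(\nu',e,j)$. Let $Y$ be the Laplacian of this single edge, with $Y=0$ if $i=j$. By the symmetry between $(\nu,i)$ and $(\nu',j)$, and by (A.1),
$$
E\,v^TYv=\sum mm'\frac{R}{R+R'}(v_i-v_j)^2=\frac12\sum mm'(v_i-v_j)^2=v^THv.
$$
By (A.2), $(v_i-v_j)^2\le4(R+R')v^THv$, so $0\preceq Y\preceq4ZH$.

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) on the range of $H$, in the following form. If independent $n\times n$ matrices have mean $H$ and lie between $0$ and $\kappa H$, then the average of $M$ of them lies between $H/2$ and $3H/2$ except with probability $2n\exp\{-M/(12\kappa)\}$. Take $\kappa=4Z$, and let $\tilde H$ be twice the average of $M$ copies of $Y$. $\square$

The next lemma is a version of known results (Shalev-Shwartz and Zhang, 2016; Frostig et al., 2015; Lin et al., 2015). We prove it in the form needed here.

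**Lemma A.4 (Sums of sparse smooth terms).** *Let $Q=\sum_{m=1}^M\varphi_m+g$. Suppose that:*

- *each $\varphi_m$ is a convex function of one linear form with at most $2k$ nonzero coefficients, and its derivative is computable in constant time;*
- *the $\varphi_m$ have known smoothness constants with sum at most $A$;*
- *$g$ is $\frac12\|\cdot\|^2$ plus a linear term and a weighted $L_1$ norm, possibly restricted to a box.*

*Put $\omega=\max(1,A/M)$. From any $\beta_0$ with $Q(\beta_0)<\infty$ and any $0<\theta<1$, one can compute a random $\beta$ with*
$$
EQ(\beta)-\min Q\le\theta\{Q(\beta_0)-\min Q\}
$$
*in $O\{(Mk+p)\sqrt\omega\,\ln(2M\omega)\ln(2/\theta)\}$ operations.*

**Proof.** Splitting terms into equal copies, we may assume that there are $N\le2M$ terms, each $\omega$-smooth. Write $\varphi=\sum_m\varphi_m$.

*Proximal step.* Fix $y$. Let $G=g+\frac\omega2\|\cdot-y\|^2$ and $Q_y=\varphi+G$, and let $b^\circ$ minimize $Q_y$. With stars denoting convex conjugates, define
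$$
\mathcal D(v)=-\sum_m\varphi_m^*(v_m)-G^*\Big(-\sum_mv_m\Big)\le Q_y(b^\circ),\qquad b(v)=\nabla G^*\Big(-\sum_mv_m\Big).
$$
Start from $v_m=\nabla\varphi_m(y)$. Repeatedly choose $m$ uniformly and replace $v_m$ by $(v_m+q)/2$, where $b=b(v)$ and $q=\nabla\varphi_m(b)$. Each coordinate of $b(v)$ is an explicit function of the same coordinate of $\sum_mv_m$, so an update costs $O(k)$.

The function $\varphi_m^*$ is $1/\omega$-strongly convex and $G^*$ is $1/\omega$-smooth. The two resulting terms $\|q-v_m\|^2/(8\omega)$ cancel, and $\mathcal D$ increases by at least
$$
\tfrac12\{\varphi_m^*(v_m)-\varphi_m^*(q)+b^T(q-v_m)\}=\tfrac12\{\varphi_m(b)+\varphi_m^*(v_m)-b^Tv_m\}.
$$
The average of this over $m$ is $\{Q_y(b)-\mathcal D(v)\}/(2N)$. Hence the dual error $Q_y(b^\circ)-\mathcal D(v)$ contracts in expectation by the factor $1-1/(2N)$. Since no increase can exceed the dual error, $Q_y(b)-Q_y(b^\circ)$ is always at most $2N$ times that error.

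Initially $\mathcal D(v)=\min_b\{\varphi(y)+\nabla\varphi(y)^T(b-y)+G(b)\}$. Use $-\nabla\varphi(b^\circ)\in\partial G(b^\circ)$, the strong convexity of $G$ and the $N\omega$-smoothness of $\varphi$. They bound the initial dual error by
$$
\frac{N\omega}2\|b^\circ-y\|^2+\frac{\|\nabla\varphi(y)-\nabla\varphi(b^\circ)\|^2}{2\omega}\le N^2\omega\|b^\circ-y\|^2.
$$
After $O\{N\ln(2N\omega)\}$ updates we therefore have a point $b^+$ whose error $\zeta=Q_y(b^+)-Q_y(b^\circ)$ satisfies $(4\omega+8)E\zeta\le\omega\|b^\circ-y\|^2$.

Strong convexity gives $\frac{1+\omega}2\|b^+-b^\circ\|^2\le\zeta$. Thus $\omega\|b^\circ-y\|^2\le2\omega\|b^+-y\|^2+4\zeta$, and so
$$
(1+\omega)E\zeta\le\tfrac\omega2E\|b^+-y\|^2.
$$
For any fixed $b$, strong convexity and Young's inequality give
$$
Q_y(b)\ge Q_y(b^+)-\zeta+\tfrac{1+\omega}2\|b-b^\circ\|^2\ge Q_y(b^+)+\tfrac\omega2\|b-b^+\|^2-(1+\omega)\zeta.
$$
Combining the last two displays,
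$$
E\big\{Q(b^+)+\tfrac\omega2\|b-b^+\|^2\big\}\le Q(b)+\tfrac\omega2\|b-y\|^2.\tag{A.3}
$$

*Acceleration.* Let $\beta^*$ minimize $Q$. Put $\alpha_j=2/(j+2)$ and $\bar\beta_0=\beta_0$. Obtain $\beta_{j+1}$ by the proximal step at $y=(1-\alpha_j)\beta_j+\alpha_j\bar\beta_j$, and set $\bar\beta_{j+1}=\beta_j+(\beta_{j+1}-\beta_j)/\alpha_j$. Apply (A.3) conditionally, with $b=(1-\alpha_j)\beta_j+\alpha_j\beta^*$. For $D_j=EQ(\beta_j)-Q(\beta^*)$ this gives
$$
\frac{D_{j+1}}{\alpha_j^2}+\frac\omega2E\|\bar\beta_{j+1}-\beta^*\|^2\le\frac{1-\alpha_j}{\alpha_j^2}D_j+\frac\omega2E\|\bar\beta_j-\beta^*\|^2.
$$
We have $\alpha_0=1$, $(1-\alpha_j)/\alpha_j^2\le\alpha_{j-1}^{-2}$ and $\frac12\|\beta_0-\beta^*\|^2\le D_0$. Summation yields $D_j\le4\omega D_0/(j+1)^2$. Thus $\lceil\sqrt{8\omega}\rceil$ proximal steps halve the expected error. Restart $\lceil\log_2(1/\theta)\rceil$ times. $\square$

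**Proof of Theorem 2.3.** Write $\mathcal E(v)=\sum_{\{i,j\}}w_{ij}h(v_i-v_j)$. Consider any pair $(\beta',z')$ for which $v=z'-z$ satisfies $\|v\|_\infty\le r$. Then $\mathcal E(v)=v^T\tilde Hv$. Put $s'=X\beta'-z'$ and $\tilde v_i=o_ix_i^T(\beta'-\beta)$. For a light row $v_i-\tilde v_i=s_i-s_i'$, and for a heavy row $|v_i-\tilde v_i|\le r$. The function $h$ is $4r$-Lipschitz, and row $i$ has weighted degree $\tilde H_{ii}\le3\mu_i$. Therefore
$$
|v^T\tilde Hv-\mathcal E(\tilde v)|\le\mathcal R:=12r\sum_{i\text{ light}}\mu_i|s_i'-s_i|+12r^2\sum_{i\text{ heavy}}\mu_i.\tag{A.4}
$$
Using $y=z_i'$ in (4) shows that
$$
Q(\beta')\le L(z)+\mu^Tv+\mathcal E(\tilde v)+\mathcal R+\sum_iW_i(z_i')+2u\|s'\|_1+g(\beta'),\tag{A.5}
$$
with equality when each $z_i'$ is a minimizer.

(a) The terms of (4) other than $W_i$ are Lipschitz in $y$ with total constant at most $\mu_i+2u+48ru\le\mu_i+3u$. At a minimizer, therefore, $|W_i'(z_i')|\le\mu_i+3u=c_itK$. This means that
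$$
|z_i'-(1-t)z_i|\le2tK.
$$
Hence $|z_i'|\le2K$ and $|v_i|\le4tK=r$. Lemma A.1(a) and (A.4) give
$$
L(z')\le L(z)+\mu^Tv+\mathcal E(\tilde v)+\mathcal R.
$$
Equality in (A.5) and $W_i\ge0$ now yield $\Psi(\beta',z')\le Q(\beta')$. The lower bound follows from Lemma A.2.

(b) Apply (A.5) with $\beta'=\beta+t(\hat\beta-\beta)$ and $z'=z+t\Delta$, where $\Delta=\hat\eta-z$. Here $\|\Delta\|_\infty\le3K$, so $\|v\|_\infty\le r$. Also $W_i(z_i')=0$ and $s'=(1-t)s$. By (A.4), Lemma A.1(b) and the convexity of $g$,
$$
Q(\beta')\le(1-t)\Psi(\beta,z)+tF(\hat\beta)+2\mathcal R.
$$
Since $96r\le1/2$ and $96r^2=t/2$, Lemma A.2 gives
$$
2\mathcal R\le96rt\cdot u\|s\|_1+96r^2\cdot\frac14\sum_{i\text{ heavy}}\mu_i\le\frac t2\,\Gamma(\beta,z).
$$
This proves (b).

(c) Apply (A.5) with $(\beta',z')=(\beta,z)$. Since $|z_i|\le2K$, we have $W_i(z_i)\le(\mu_i+3u)tK/2$. Also $\sum_i\mu_i=d=\sum_i\hat\mu_i\le nu$. Hence
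$$
Q(\beta)-\Psi(\beta,z)\le(12r^2+2tK)nu\le nu.\qquad\square
$$

**Proof of Theorem 2.1.** We work with the rescaled problem (2). The gradient of $l_n$ at zero has norm at most $2d\rho$. Consequently
$$
\tfrac12\|\hat\beta\|^2\le F(0)-F(\hat\beta)\le2d^2\rho^2.\tag{A.6}
$$

*A stopping rule.* Put $L_0=d\rho^2$. For a candidate $\beta$, compute
$$
\beta^\dagger=\arg\min_b\{\mu(X\beta)^TXb+g(b)\},
$$
which takes $O(Z+nk+p)$ operations. The vector $X^T\{\mu(X\beta^\dagger)-\mu(X\beta)\}$ belongs to $\partial F(\beta^\dagger)$. Strong convexity therefore gives $\|\beta^\dagger-\hat\beta\|\le L_0\|\beta^\dagger-\beta\|$. We stop and return $\beta^\dagger$ only if the right side is at most $\varepsilon$, so the output is always correct.

The map $\beta\mapsto\beta^\dagger$ is $L_0$-Lipschitz and fixes $\hat\beta$. Thus the rule accepts whenever $\|\beta-\hat\beta\|\le\varepsilon/(1+L_0)^2$. This bound equals $4\sqrt{\varepsilon_0}$, where
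$$
\varepsilon_0=\frac{\varepsilon^2}{16(1+L_0)^4}.
$$

*Part (a), given bounds.* Suppose that upper bounds for $K$ and $u$ are known to within a factor of two, and denote them by the same letters. Run
$$
T=\lceil(4/t)\ln(2+2d^2\rho^2/\varepsilon_0)\rceil=O(K^2\tau)
$$
iterations of Section 2.2. Use Lemma A.3 with $\alpha=1/(4T)$. Abandon the run if a graph has total weight above $3d/2$, which cannot happen under (3). Solve (5) by Lemma A.4, starting from the current $\beta$, with $\theta=t\varepsilon_0/(4nu)$. Since $nu\ge d\ge1$, we have $\theta\le t/4$.

Condition on the current state and on a graph satisfying (3). By Theorem 2.3, the next gap $\Gamma'$ obeys
$$
E\Gamma'\le(1-t/2)\Gamma+\theta(\Gamma+nu)\le(1-t/4)\Gamma+t\varepsilon_0/4.
$$
Let $\Omega_j$ be the event that the first $j$ graphs satisfy (3). Because gaps are nonnegative, the numbers $E(\Gamma_j1_{\Omega_j})$ satisfy the same recursion. By (A.6), $E(\Gamma_T1_{\Omega_T})\le2\varepsilon_0$. Also $\Pr(\Omega_T)\ge3/4$. Markov's inequality shows that $\Gamma_T\le8\varepsilon_0$ with probability at least $1/2$. In that case the stopping rule accepts, by Lemma A.2.

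Counting zero terms, (5) has $M$ smooth terms, with $n\le M=O(Z\tau)$. Their smoothness constants sum to at most
$$
\rho^2\sum_ic_i+8\rho^2\sum_{\{i,j\}}w_{ij}\le\frac{4nu\rho^2}{tK}+12d\rho^2=O(Knu\rho^2).
$$
Thus $\omega=O(1+Ku\rho^2)$ in Lemma A.4. We have $u\le2d$, and (A.6) gives $K=O(1+d\rho^2)$, so both logarithms in that lemma are $O(\tau)$. One run therefore costs
$$
O\{(Zk+p)(1+\rho\sqrt u)K^{5/2}\tau^4\}.
$$

*Part (b), given a bound.* Here we use box-constrained Newton steps, as in Cohen et al. (2017). Suppose that an upper bound $B$ is known to within a factor of two. The box
$$
\mathcal C=\{\beta:k\max_{i,j}|x_{ij}\beta_j|\le B\}
$$
contains $0$ and $\hat\beta$, and $\|X\beta\|_\infty\le B$ on it. Put $t=1/(24B)$. At $\beta\in\mathcal C$, take $z=X\beta$, draw a graph as before, and define
$$
Q(\beta')=L(z)+\mu(z)^Tv+v^T\tilde Hv+g(\beta'),\qquad v=X(\beta'-\beta),
$$
on the box $(1-t)\beta+t\mathcal C\subset\mathcal C$.

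This box contains $\beta$, and $Q(\beta)=F(\beta)$. On it $\|v\|_\infty\le1/12$, so $F\le Q$ by Lemma A.1(a). Lemma A.1(b), applied with $B$ in place of $K$ at $\beta'=(1-t)\beta+t\hat\beta$, gives
$$
\min Q\le(1-t)F(\beta)+tF(\hat\beta).
$$
Absorb the linear term into $g$ and apply Lemma A.4 with $\theta=1/2$, $A=12d\rho^2$ and $n\le M=O(Z\tau)$. The expected gap $F(\beta)-F(\hat\beta)$ contracts by the factor $1-t/2$. As above, $O(B\tau)$ iterations from zero lead to acceptance with probability at least $1/2$. One run costs
$$
O\{(Zk+p)(1+\rho\sqrt{d/n})B\tau^4\}.
$$

*Unknown bounds.* By (A.6) and $\sum_i\hat\mu_i=d$,
$$
1\le K\le B\le\max(1,2kd\rho^2),\qquad 1/n\le u\le d.
$$
Geometric grids of ratio two give $O(\tau^2)$ guesses for $(K,u)$ and $O(\tau)$ guesses for $B$. Assign to each guess a process that repeats independent runs. Interleave the processes one operation at a time, and stop at the first acceptance. A wrong guess cannot produce a wrong answer. The process with the smallest valid guess of either kind needs at most two runs on average. The interleaving multiplies its cost by $O(\tau^2)$, which proves both bounds. $\square$

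### A.2 Proof of Theorem 2.2

Let $N=12p^2$, and write $\mathbf 1_j$ for the $j$th unit vector. Every stratum has two rows. One of them fails, and the other is censored later.

For each $j<p$, take $2N$ strata with covariates $\mathbf 1_j$ and $\mathbf 1_{j+1}$, and let each of the two rows fail in half of these strata. Take $3N$ further strata with covariates $\mathbf 1_1$ and $0$, and let the first row fail in $2N$ of them. There are $24p^2(2p+1)$ rows, and
$$
F(\beta)=N\big[3\ln\{1+\exp(\beta_1)\}-2\beta_1\big]+2N\sum_{j<p}\ln\Big(2\cosh\frac{\beta_j-\beta_{j+1}}2\Big)+\frac12\|\beta\|^2.
$$
The first term is minimized at $\beta_1=\ln2$. Truncating all coordinates to $[0,\ln2]$ increases no term, so $\hat\beta\in[0,\ln2]^p$. Hence $k=\rho=K=B=1$. Each row belongs to one risk set, so $u\le1$.

Summing the stationarity equations over the coordinates beyond $j$, and then over all coordinates, gives
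$$
N\tanh\frac{\hat\beta_j-\hat\beta_{j+1}}2=\sum_{i>j}\hat\beta_i\in[0,p],\qquad N\Big\{2-\frac3{1+\exp(-\hat\beta_1)}\Big\}=\sum_i\hat\beta_i\le p.
$$
On $[0,\ln2]$ we have $\tanh(y/2)\ge y/3$, and the logistic function has derivative at least $2/9$. Thus $\ln2-\hat\beta_1$ and each $\hat\beta_j-\hat\beta_{j+1}$ are at most $3p/N$. It follows that $\hat\beta_p\ge\ln2-1/4>0.4$.

If $\beta$ is supported on the first $j\ge0$ coordinates, then $\nabla F(\beta)$ is supported on the first $j+1$. One gradient evaluation, or one sweep in the order $p,\dots,1$, therefore extends this initial segment by at most one coordinate. After fewer than $p$ of them, $\beta_p=0$ and the error exceeds $0.4$. $\square$

### A.3 Proof of Theorem 2.4

Let $I_i$ be the interval of row $i$. Each risk sum $S_e=\sum_{i:\,e\in I_i}\exp(x_i^T\beta)$ lies in $[\exp(-K'),n\exp(K')]$.

We first approximate reciprocals by exponential sums, a standard device (Beylkin and Monzón, 2005). For $a=1,2$, the function $y\mapsto\exp\{ay-\exp(y)\}$ has integral one. Its Fourier transform is the gamma function on a vertical line, so it decays exponentially. Put $\theta_m=\exp(m\sigma)$ for a step $0<\sigma\le1$. Poisson summation gives, uniformly in $S>0$,
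$$
\sigma\sum_{m\in\mathbb Z}(S\theta_m)^a\exp(-S\theta_m)=1+O\{\exp(-c/\sigma)\}
$$
for an absolute $c>0$. The terms with $S\theta_m\notin[\varepsilon',1/\varepsilon']$ contribute $O(\varepsilon')$. Take $\varepsilon'$ to be a small constant multiple of $\varepsilon/n$, and take $\sigma$ of order $1/\ln(1/\varepsilon')$. Then $O(J)$ fixed nodes suffice for $\sigma\sum_m\theta_m^a\exp(-\theta_mS)$ to approximate $S^{-a}$ with relative error at most $\varepsilon/(2n)$ on the required range.

Arrange the events in a balanced binary tree, and assign row $i$ to the $O(\ln n)$ maximal nodes contained in $I_i$. Let $V_\nu$ be the sum of $\exp(x_i^T\beta)$ over the rows assigned to node $\nu$. Then $S_e$ is the sum of $V_\nu$ along the path from the root to leaf $e$. For each $m$, store
$$
\Phi_{\nu m}=\exp(-\theta_mV_\nu)\,(\Phi_{\nu'm}+\Phi_{\nu''m}),
$$
where $\nu'$ and $\nu''$ are the children of $\nu$. At a leaf, omit the second factor. Initialization takes $O(n\ln n+dJ)=O(nJ)$ operations.

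Changing the predictor of one row affects only its assigned nodes and their ancestors, which number $O(\ln n)$. This proves (a).

For a node $\nu$, the sum of $\exp(-\theta_mS_e)$ over its leaves is $\Phi_{\nu m}$ times the product of $\exp(-\theta_mV_{\tilde\nu})$ over its proper ancestors $\tilde\nu$. Consequently $\sum_{e\in I}S_e^{-a}$ can be evaluated for any interval $I$, with relative error $\varepsilon/(2n)$, in $O(J\ln n)$ operations.

For column $j$, put $S_e^{(a)}=\sum_{i:\,e\in I_i}x_{ij}^a\exp(x_i^T\beta)$. The endpoints of the $n_j$ relevant intervals divide the events into at most $2n_j+1$ segments, on each of which $S_e^{(1)}$ and $S_e^{(2)}$ are constant. Their values are found by sorting the endpoints. Finally,
$$
\frac{\partial l_n}{\partial\beta_j}=\sum_i\delta_ix_{ij}-\sum_e\frac{S_e^{(1)}}{S_e},\qquad-\frac{\partial^2l_n}{\partial\beta_j^2}=\sum_e\Big\{\frac{S_e^{(2)}}{S_e}-\frac{(S_e^{(1)})^2}{S_e^2}\Big\}.
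$$
Two interval queries per segment evaluate both expressions. The error bounds in (b) follow from $|S_e^{(a)}|\le S_e\max_i|x_{ij}|^a$ and $d\le n$. $\square$
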